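# Simplicity Bias of Two-Layer Networks beyond Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained from small weights concentrate their features on a few directions. Tsoy and Konstantinov (2024) proved this for general data under gradient flow, assuming a smoothed ReLU, odd input dimension and balanced layers. They identified the directions as the global extrema of a function of the data. We remove these three assumptions and prove the result for minibatch SGD, with constants independent of the width. We also show that alignment up to a constant scale needs no regularity of the extrema, and that for inputs in general position neither does the reduction to a small network.

We then show that sampling noise strengthens the bias. Let $\eta$ be the step size, $b$ the batch size and $\sigma$ the initialization scale. When the extrema are regular, all of them are learned if $(\eta/b)\ln(1/\sigma)$ stays bounded, and exactly one is learned if it diverges. This description holds while $(\eta/b)\ln\ln(1/\sigma)\to0$, and the order of that restriction is optimal.

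## 1 Introduction

A network that relies on a few simple features can fit its training set and still fail once the distribution shifts (Shah et al., 2020). To predict such failures, one needs to know which features training amplifies, and how many.

Tsoy and Konstantinov (2024), henceforth TK, answered this question for two-layer networks with small initial weights. In a first phase, the neurons that dominate the network align with the global extrema of a function $G$ of the data. In a second phase, provided that the extrema avoid the activation boundaries, the network follows a smaller one with one neuron per extremum.

These theorems concern gradient flow with a smoothed ReLU, and the exponents in their error bounds vanish as the smoothing is removed. Finite-time approximation results do not transfer them to SGD either. Leaving an initialization of scale $\sigma$ takes time of order $\ln(1/\sigma)$, and noise accumulates throughout.

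**Contributions** We work with the exact ReLU in every dimension, and treat gradient flow, gradient descent, and SGD with or without replacement in one argument.

1. On every dataset with $G\not\equiv0$, the prominent neurons align with the global extrema until the weights reach a constant scale (Theorem 4.1). The layers may be unbalanced, and no constant depends on the width.
2. The reduction to a small network holds under a condition that is weaker than regularity and, unlike regularity, holds for almost every dataset (Theorem 4.4).
3. For regular extrema and independent batches, we determine how many directions are prominent. The number falls from all to exactly one when $\eta/b$ passes $1/\ln(1/\sigma)$, and the survivor has the least mean squared activation (Theorem 5.2). Beyond a second threshold, of order $1/\ln\ln(1/\sigma)$, alignment itself can fail (Proposition 5.3).

## 2 Related Work

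**Simplicity bias for general data** The closest results are the two theorems in Section 4 of TK, from which we take the distinction between prominent and negligible neurons. The function $G$ goes back to Maennel et al. (2018). The embedding of a small network, and its construction as a limit of flows started near zero, follow Lyu et al. (2021), who studied linearly separable data.

**Small initialization and early alignment** Boursier and Flammarion (2025) prove alignment for the exact ReLU with an initialization threshold independent of the width. They consider gradient flow on generic data, exclude saddles of $G$ or impose a condition on the neurons, and stop while the weights are still vanishingly small. Kumar and Haupt (2024) treat two-homogeneous networks near the origin. Their later work (2025) follows the flow after the escape, but requires locally Lipschitz gradients, which excludes the ReLU. Town et al. (2026) describe the whole limiting trajectory for orthogonal inputs.

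**SGD near the origin** Glasgow (2024) and LaBonte and Muthukumar (2026) analyze minibatch SGD on specific XOR distributions. Ziyin et al. (2023) view SGD near the origin as a random matrix product, and observe that gradient variance lowers its growth exponent. That observation underlies our selection rule. We add the control of the nonlinear ReLU dynamics, the two thresholds, and the proof that one direction wins even when the exponents coincide.

**Collapse caused by noise** Chen et al. (2023) show that gradient noise can attract SGD to simpler subnetworks. Liang et al. (2026) obtain finitely many feature directions from stationary mean-field measures with weight decay and injected noise. We study the transient escape of plain SGD at any finite width.

## 3 Setting

**Notation** Norms are Euclidean, $\hat v=v/\|v\|$, $(a)_+=\max(a,0)$ and $[m]=\{1,\dots,m\}$. The letters $c,C$ and the symbol $O(\cdot)$ stand for positive constants that depend only on the data and on the number $\mu$ introduced below.

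**Objective** The data are $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\in[n]$, with $0<\|x_i\|\le1$. The loss is $\frac1n\sum_i\ln(1+e^{-y_if(\theta,x_i)})$. We put $\rho_i(\theta)=1/(1+e^{y_if(\theta,x_i)})$.

**Architecture** The network is $f(\theta,x)=\sum_{j=1}^mu_j(v_j^\top x)_+$. Its neurons are $z_j=(u_j,v_j)$, and $\theta_P$ denotes those with indices in $P$. Let
$$G(v)=\frac1{2n}\sum_iy_i(v^\top x_i)_+,\qquad \lambda=\max_{\|v\|=1}|G(v)|.$$
We assume $\lambda>0$ throughout. The *extrema* are the unit vectors with $|G|=\lambda$. By Lemma A.2 there are finitely many, $v_1^*,\dots,v_p^*$. Put $s_k=\operatorname{sign}G(v_k^*)$ and $z_k^*=(s_k,v_k^*)/\sqrt2$.

**Optimization** Each SGD step of size $\eta\le1/2$ takes time $\eta$, and we interpolate the iterates linearly. Let $\underline t=\eta\lfloor t/\eta\rfloor$, and let $\pi_i(t)$ be the fraction of the current batch occupied by sample $i$. Then
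$$\dot z_j(t)=\sum_i\pi_i(t)\,\rho_i(\theta(\underline t))\,\alpha_{ij}(t)\,A_iz_j(\underline t),\qquad A_i=y_i\begin{pmatrix}0&x_i^\top\\x_i&0\end{pmatrix},\tag{1}$$
where $\alpha_{ij}(t)=\mathbf 1[x_i^\top v_j(\underline t)>0]$.

Gradient flow is the case $\eta=0$, $\underline t=t$, $\pi_i=1/n$, with any value $\alpha_{ij}\in[0,1]$ allowed when $x_i^\top v_j=0$. Its solutions exist for all times (Aubin and Cellina, 1984, Chapter 2). They need not be unique, and our statements apply to each of them.

Let $\sigma=\|\theta(0)\|\in(0,1)$, $\Lambda=\ln(1/\sigma)$ and $H=2\Lambda/\lambda$. Let $T_r$ be the first time at which $\|\theta\|=r$. The *noise level* is $\nu=\eta+\zeta$, where
$$\zeta=\max_i\ \sup_{0\le t\le t'\le\min(t+1,H)}\Big|\int_t^{t'}\Big(\pi_i-\frac1n\Big)\Big|.$$
For batches of size $b$, write $\beta=\eta/b$. Full batches give $\zeta=0$. If every epoch uses every sample once, in any order, then $\zeta\le2\beta$. By *independent batches* we mean that all indices are drawn uniformly and independently.

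**Initialization** Appendix A defines disjoint open cones $U_k\ni z_k^*$ that depend only on the data. Let $\mu_k$ be the fraction of $\|\theta(0)\|^2$ carried by the neurons that start in $U_k$. Our theorems bound these fractions below by a fixed $\mu>0$.

**Lemma 3.1** (Proof in Appendix A).

*(a) For independent batches, $\zeta\le\sqrt{6\beta\ln(2n(H+1)/\delta)}$ with probability at least $1-\delta$.*

*(b) Draw the neurons independently, either standard Gaussian or uniform on $\{\pm1\}\times\mathbb S^{d-1}$, and rescale $\theta(0)$ to norm $\sigma$. For some $\mu>0$ depending only on the data, $\min_k\mu_k\ge\mu$ with probability at least $1-Ce^{-cm}$.*

## 4 Simplicity Bias of SGD for General Data

**Key challenge** The gradient jumps across the hyperplanes $x_i^\top v=0$. An extremum may lie on several of them, and SGD then crosses them repeatedly. This rules out the usual Grönwall comparison with a linearized flow.

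We track instead the norm of a neuron and its angle to a nearby extremum $v^*$. A jump caused by $x_i$ is parallel to $x_i$, and near $v^*$ it can occur only if $x_i\perp v^*$. The derivatives of both quantities are therefore continuous in the neuron, so the batch noise can be averaged out for all neurons at once.

### 4.1 Feature Alignment from a Small Initialization

**Theorem 4.1** (Proof in Appendix B). *There are constants $r_0,\nu_0,\kappa>0$ with the following property. Let $\nu\le\nu_0$, $\sum_k\mu_k\ge\mu$ and $\sigma\le r\le r_0$. Then*
$$\lambda T_r=(1+O(\sqrt\nu))\ln(r/\sigma)+O(1),$$
*and there is a partition $[m]=P_1\sqcup\dots\sqcup P_p\sqcup R$ such that*
$$\begin{aligned}
\forall j\in P_k\qquad&\|\hat z_j(T_r)-z_k^*\|\le C\big((\sigma/r)^\kappa+r^2+\sqrt\nu\big),\\
\forall j\in R\qquad&\frac{\|z_j(T_r)\|}{r}\le C(\sigma/r)^\kappa\,\frac{\|z_j(0)\|}{\sigma}.
\end{aligned}$$
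*Moreover, if $z_j(0)\in U_k$, then $j\in P_k$ and $\|z_j(T_r)\|/r\ge c(\sigma/r)^{C\sqrt\nu}\|z_j(0)\|/\sigma$.*

**Discussion** For $\nu=0$ and $r$ a fractional power of $\sigma$, this is the separation into aligned and negligible neurons found by TK, now for the ReLU itself. The theorem also applies at the constant scale $r_0$. Summing over $R$ gives $\|\theta_R(T_r)\|\le Cr(\sigma/r)^\kappa$, so the width may grow arbitrarily fast as $\sigma\to0$.

For gradient descent and for SGD without replacement, one fixed step size works for every $\sigma$. For independent batches, it suffices that $\eta$ and $\beta\ln\Lambda$ lie below a constant, with failure probability $1/\Lambda$.

### 4.2 Reduction to a Small Network

At a constant scale, the term $r^2$ in Theorem 4.1 does not vanish. We now show that the neurons of each cluster leave the extremum together, along a path that we identify.

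**Definition 4.2.** An extremum $v_k^*$ is *regular* if $x_i^\top v_k^*\ne0$ for all $i$. It is *one-sided* if $y_i=-s_k$ whenever $x_i^\top v_k^*=0$.

Regularity is the ReLU version of the assumption in the second-phase theorem of TK. A regular extremum is trivially one-sided.

**Lemma 4.3** (Proof in Appendix C).

*(a) If any $\min(n,d)$ inputs are linearly independent, then all extrema are one-sided.*

*(b) For any labels and Lebesgue-almost all inputs, $\lambda>0$ and $p=1$.*

*(c) For $d\ge2$, there is a nonempty open set of datasets with no regular extremum.*

**Embedding** Take disjoint sets $P_k\subseteq[m]$ and numbers $c_j\ge0$ with $\sum_{j\in P_k}c_j^2=1$. The corresponding *embedding* $\chi$ sends a $p$-neuron network $(z_k)_k$ to the network whose $j$th neuron is $c_jz_k$ if $j\in P_k$, and zero otherwise. We allow $P_k=\emptyset$ when $z_k=0$. By homogeneity, $\chi$ preserves the norm and the function $f$, and it maps gradient flows to gradient flows.

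For $a\in[0,\infty)^p$, let $\theta^{a,S}$ be a $p$-neuron gradient flow started at time $-S$ from $(e^{-\lambda S}a_kz_k^*)_k$.

**Theorem 4.4** (Proof in Appendix C). *Assume that all extrema are one-sided. There is a constant $a_0>0$ such that, for $\|a\|\le a_0$, the flow $\theta^{a,S}$ is unique on $[-S,0]$ and $\Phi(a)=\lim_{S\to\infty}\theta^{a,S}(0)$ exists. In the setting of Theorem 4.1 with $r\le a_0/4$, there are such a vector $a$ and an embedding $\chi$ with*
$$\|\theta(T_r)-\chi(\Phi(a))\|\le Cr\big((\sigma/r)^{\kappa/4}+\sqrt\nu\ln(1/\nu)\big).$$
*The last term is read as zero when $\nu=0$.*

**Discussion** The map $\Phi$ depends only on the data. Up to the stated error, the width, the initialization and the batches affect the learned function only through the $p$ numbers $a_k$. By Lemma 4.3, for almost every dataset the network behaves as a single neuron moving along a fixed curve.

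## 5 Extreme Simplicity Bias from Sampling Noise

Symmetries of the data, such as those of the XOR pattern studied by TK, can force $p>1$. Gradient flow then learns all the extrema together. We show that SGD need not.

### 5.1 Competition between the Extrema

Near a regular extremum, the noise moves a cluster without spreading it.

**Lemma 5.1** (Proof in Appendix D). *Assume that all extrema are regular. In the setting of Theorem 4.1, any $j,j'\in P_k$ satisfy $\|\hat z_j(T_r)-\hat z_{j'}(T_r)\|\le C(\sigma/r)^\kappa$.*

It remains to find the shares $w_k=\|\theta_{P_k}(T_r)\|^2/r^2$ of the clusters.

**Theorem 5.2** (Proof in Appendix D). *Assume that all extrema are regular and that the batches are independent. Fix $r\in(0,r_0]$ and let $\sigma\to0$. Allow $\eta>0$, $b$, $m$ and $\theta(0)$ to depend on $\sigma$, subject to $\min_k\mu_k\ge\mu$, $\eta\to0$ and $\beta\ln\Lambda\to0$. Then Theorem 4.1 applies with probability tending to one, and the following hold.*

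*(a) If $\beta\Lambda$ stays bounded, then $1/\min_kw_k$ is bounded in probability.*

*(b) If $\beta\Lambda\to\infty$, then $\max_kw_k\to1$ in probability. With probability tending to one, the index of the largest share minimizes $\sum_i(x_i^\top v_k^*)_+^2$ over $k\in[p]$.*

**Proof sketch** The logarithms of the cluster norms behave as correlated random walks with a common leading drift. Over the escape, their differences accumulate variance of order $\beta\Lambda$. This variance cannot degenerate, because distinct extrema have distinct activations on the data. To deal with the random time $T_r$, we condition on everything before a final window, whose noise alone separates the clusters.

**Data with an XOR pattern** Give label $+1$ to the four points $(\pm4,\pm1)/5$ and label $-1$ to the four points $(\pm1,\pm4)/5$. Then
$$40\,G(v)=\max(4|v^1|,|v^2|)-\max(|v^1|,4|v^2|).$$
The extrema are $(\pm1,0)$ and $(0,\pm1)$, and they are regular. Gradient flow leaves the origin as a four-neuron network. In regime (b), SGD leaves it as a single neuron, at any width and even though its step size tends to zero.

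### 5.2 The Range of Validity

Our results for independent batches require $\beta\ln\Lambda$ to be small. This condition has the right order.

**Proposition 5.3** (Proof in Appendix D). *There is a dataset in $\mathbb R^2$ with a unique extremum $v^*$, which is regular, such that the following holds for independent batches and any initialization. If $\beta\ln\Lambda\ge50$, then with probability at least $1-me^{-\sqrt\Lambda/30}$, every neuron satisfies $v_j^\top v^*\le\|v_j\|/\sqrt2$ at all times $t\ge\Lambda/2$. These times include every finite $T_r$ with $r\ge\sqrt\sigma$.*

This regime requires an extremely small $\sigma$. It shows that, for independent batches with fixed $\eta$ and $b$, alignment with the extrema is false in the limit $\sigma\to0$.

## 6 Conclusion

The description of simplicity bias through the extrema of $G$ extends to ReLU networks of any width trained by SGD, and sampling noise can reduce the prominent directions to one.

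Our results cover only the first escape from the origin, and their constants may depend badly on $n$ and $d$. Unlike TK, we do not assert that the size of each individual neuron has a limit. Whether Theorem 5.2(b) has an analogue for extrema that are not regular remains open.

# Supplementary Material

Appendix A collects notation and tools, and proves Lemma 3.1. Appendix B proves Theorem 4.1. Appendix C proves Lemma 4.3 and Theorem 4.4. Appendix D proves the results of Section 5.

## A Additional Notation and Tools

The constants $c,C$ do not depend on $r_0$ and $\nu_0$, which we decrease finitely many times. Differential relations hold almost everywhere. Neurons that start at zero stay there; we put them in $R$ and ignore them.

### A.1 Basic Estimates

The matrix acting on $z_j(\underline t)$ in (1) has norm at most one. Hence
$$\|\dot z_j\|\le2\|z_j\|,\qquad\|z_j(t)-z_j(\underline t)\|\le2\eta\|z_j(t)\|,\qquad\|\theta(t)\|\le\sigma e^t.\tag{2}$$
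In particular, nonzero neurons never vanish, and $T_r\ge\ln(r/\sigma)$. We also have
$$|\rho_i(\theta)-\tfrac12|\le\tfrac18\|\theta\|^2,\qquad|\rho_i(\theta)-\rho_i(\theta')|\le\tfrac14\max(\|\theta\|,\|\theta'\|)\,\|\theta-\theta'\|.\tag{3}$$

While $\|\theta\|\le1$, these bounds have three consequences:

- The functions $\rho_i=\rho_i(\theta(t))$ and $\hat z_j(t)$ are $C$-Lipschitz in time.
- Evaluating $\rho_i$ and $z_j$ in (1) at $t$ instead of $\underline t$ costs $O(\eta\|z_j\|)$.
- $\alpha_{ij}x_i^\top v_j=(x_i^\top v_j)_++O(\eta\|z_j\|)$.

### A.2 Averaging

Write $\mathcal E$ for any function of time of the form $\dot B_1+B_2$, where $B_1$ is Lipschitz and $|B_1|,|B_2|\le C\nu$. The next lemma is a deterministic form of the perturbed Lyapunov function method (Kushner and Yin, 2003).

**Lemma A.1.** *The following hold on any subinterval of $[0,H]$.*

*(i) If $\psi$ is Lipschitz with $|\psi|,|\dot\psi|\le C$, then $(\pi_i-1/n)\psi=\mathcal E$.*

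*(ii) $|\int_{t_0}^t\mathcal E|\le C\nu(1+t-t_0)$.*

*(iii) If $\dot V\le-aV+F+\mathcal E$ with $a\ge\lambda/4$, then*
$$V(t)\le e^{-a(t-t_0)}V(t_0)+\int_{t_0}^te^{-a(t-t')}F(t')\,dt'+C\nu.$$

*Proof.* Let $\Psi(t)=\int_0^te^{t'-t}(\pi_i(t')-1/n)\,dt'$. Since $|\int_{t'}^t(\pi_i-1/n)|\le\zeta(1+t-t')$, integration by parts gives $|\Psi|\le2\zeta$. Also $\pi_i-1/n=\dot\Psi+\Psi$, so
$$(\pi_i-1/n)\psi=\tfrac d{dt}(\Psi\psi)+\Psi(\psi-\dot\psi).$$
This proves (i). Part (ii) is immediate. For (iii), multiply by $e^{at}$, integrate, and integrate the term containing $\dot B_1$ by parts. ∎

### A.3 Geometry of the Extrema

For an extremum $v_k^*$, define $h_k\in\mathbb R^n$ by $h_{ki}=\frac12s_ky_i(x_i^\top v_k^*)_+$. The mean of its entries is $\lambda$.

**Lemma A.2.** *There are finitely many extrema, and their vectors $h_k$ are distinct.*

*Proof.* Suppose that two distinct extrema have the same sign and the same active set $\{i:x_i^\top v>0\}$. Their midpoint $w$ then satisfies $|G(w)|=\lambda$ and $\|w\|<1$, which is impossible. So the sign and the active set determine the extremum. Both can be read from $h_k$: the active set is its nonempty support, and on this support $y_ih_{ki}$ has sign $s_k$. ∎

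For $z=(u,v)$ with $v\ne0$, put
$$\varrho=s_ku/\|v\|,\qquad V_k(z)=1-\hat v^\top v_k^*+(1-\varrho)^2.$$
Choose $\delta_0\in(0,1/8]$ so small that the cones $U_k^+=\{V_k\le2\delta_0\}$ are disjoint and that, on $U_k^+$:

- $s_kG(\hat v)\ge3\lambda/4$;
- if $x_i^\top v_k^*\ne0$, then $x_i^\top\hat v$ has the same sign and is bounded away from zero.

Define $U_k=\{V_k<\delta_0\}$. On $U_k^+$ we have $\varrho\in[1/2,3/2]$ and $\hat v^\top v_k^*\ge3/4$, and $V_k$ is comparable to $\|\hat z-z_k^*\|^2$.

The function $J(z)=2uG(v)/\|z\|^2$ is a Lipschitz function of $\hat z$. It satisfies $J\le\lambda$, with equality exactly when $\hat z$ is one of the $z_k^*$. By compactness, there is $\gamma\in(0,\lambda]$ such that
$$J\le\lambda-\gamma\quad\text{outside }\textstyle\bigcup_kU_k.\tag{4}$$

### A.4 Proof of Lemma 3.1

(a) Each interval in the definition of $\zeta$ lies in $[l,l+2]$ for an integer $0\le l\le H$. This interval meets at most $3/\eta$ steps. At the endpoints of these steps, the running integral of $\pi_i-1/n$ is a partial sum of at most $3/\beta$ independent centered variables, each with range of length $\beta$. Between the endpoints it is linear.

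By Hoeffding's maximal inequality, its absolute value ever exceeds $x$ with probability at most $2e^{-2x^2/(3\beta)}$. If this happens for no pair $(i,l)$, then $\zeta\le2x$. A union bound gives the claim.

(b) Each $U_k$ has positive probability under either law. Before rescaling, Bernstein's inequality shows that, with probability at least $1-Ce^{-cm}$,
$$\sum_j\|z_j\|^2\mathbf 1[z_j\in U_k]\ge cm\quad\text{for all }k,\qquad\sum_j\|z_j\|^2\le Cm.$$
Rescaling does not change the ratios of these sums. ∎

## B Proof of Theorem 4.1

We work on $[0,T^*]$, where $T^*=\min(T_{r_0},H)$. Let $t_j=\inf\{t:z_j(t)\in\bigcup_kU_k\}$. From time $t_j$ on, we call neuron $j$ *captured* by the corresponding $U_k$.

### B.1 Dynamics of One Neuron

We drop the index $j$. By (1)–(3) and Lemma A.1(i),
$$\frac d{dt}\ln\|z\|=\sum_i\pi_i\rho_i\frac{2y_iu(x_i^\top v)_+}{\|z\|^2}+O(\eta)=J(z)+O(\|\theta\|^2)+\mathcal E.\tag{5}$$

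Now suppose that $z\in U_k^+$, and define
$$g=s_k\sum_i\pi_i\rho_iy_i\alpha_ix_i,\qquad\Gamma_\pi(w)=s_k\sum_i\pi_i\rho_iy_i(x_i^\top w)_+.$$
Let $\Gamma$ be $\Gamma_\pi$ with each $\pi_i$ replaced by $1/n$. We have $\dot v=\varrho\|v\|g+O(\eta\|z\|)$ and $g^\top\hat v=\Gamma_\pi(\hat v)+O(\eta)$. Hence, up to errors $O(\eta)$,
$$\frac d{dt}\ln\|v\|=\varrho\,\Gamma_\pi(\hat v),\qquad\dot{\hat v}=\varrho\big(g-\Gamma_\pi(\hat v)\hat v\big),\qquad\dot\varrho=(1-\varrho^2)\Gamma_\pi(\hat v).\tag{6}$$

For small $\eta$, the choice of $U_k^+$ and (2) give
$$\alpha_i=\mathbf 1[x_i^\top v_k^*>0]\quad\text{whenever }x_i^\top v_k^*\ne0.\tag{7}$$
The remaining samples contribute nothing to $g^\top v_k^*$. Therefore $g^\top v_k^*=\Gamma_\pi(v_k^*)$ exactly.

Put $V=V_k(z)$ and $\omega=\hat v^\top v_k^*$. By (6) and Lemma A.1(i),
$$\dot V=-\varrho\big(\Gamma(v_k^*)-\omega\Gamma(\hat v)\big)-2(1+\varrho)(1-\varrho)^2\Gamma(\hat v)+\mathcal E.$$
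By (3), the function $\Gamma-s_kG$ is bounded and Lipschitz on the sphere, with both constants $O(\|\theta\|^2)$. Replacing $\Gamma$ by $s_kG$ thus costs $O(\|\theta\|^2\sqrt V)$. Since $s_kG(v_k^*)-\omega s_kG(\hat v)\ge\lambda(1-\omega)$, we obtain
$$\dot V\le-\frac\lambda2V+C\|\theta\|^2\sqrt V+\mathcal E\le-\frac\lambda4V+C\|\theta\|^4+\mathcal E.\tag{8}$$

By Lemma A.1(iii), as long as a captured neuron stays in $U_k^+$,
$$V(t)\le e^{-\lambda(t-t_j)/4}\delta_0+C(r_0^4+\nu).$$
For small $r_0$ and $\nu_0$, the right side is below $2\delta_0$. So the neuron stays in $U_k^+$ until $T^*$.

### B.2 Norm Growth

For a captured neuron, $|J-\lambda|\le C\sqrt V$. Integrate (5), using this bound after the capture and (4) before it. With $\epsilon_0=C(r_0^2+\sqrt\nu)$, we get
$$\Big|\ln\frac{\|z_j(t')\|}{\|z_j(t)\|}-\lambda(t'-t)\Big|\le C+\epsilon_0(t'-t)\qquad(t_j\le t\le t'),\tag{9}$$
$$\ln\frac{\|z_j(t)\|}{\|z_j(0)\|}\le C+(\lambda+\epsilon_0)t-\gamma\min(t,t_j).\tag{10}$$
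We may assume $\epsilon_0\le\gamma/8$.

By (9), the neurons that start in $\bigcup_kU_k$ have total norm at least $c\sigma e^{(\lambda-\epsilon_0)t}$ at time $t$. By (10), the neurons not yet captured have total norm at most $C\sigma e^{(\lambda-\gamma+\epsilon_0)t}$. The captured neurons therefore always carry a fixed fraction of $\|\theta(t)\|$. Applying (9) to them gives
$$\|\theta(t)\|\le Ce^{-\lambda(t'-t)/2}\|\theta(t')\|\quad(t\le t'),\qquad\int_0^t\|\theta\|^2\le C\|\theta(t)\|^2.\tag{11}$$
In particular, $\sigma\le Cr_0e^{-\lambda T^*/2}$. For small $r_0$ this forces $T^*\le H-1$, so $T^*=T_{r_0}$.

We now repeat the argument with (11) in hand. Inequality (8) gives, for $t\ge t_j$,
$$\|\hat z_j(t)-z_k^*\|\le C\Big(e^{-\lambda(t-t_j)/8}\sqrt{V(t_j)}+\|\theta(t)\|^2+\sqrt\nu\Big).\tag{12}$$
Since $\int\|\theta\|^2\le C$, the bounds (9) and (10) also hold with $C\sqrt\nu$ in place of $\epsilon_0$. It follows that
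$$\ln\frac{\|\theta(t')\|}{\|\theta(t)\|}=\lambda(t'-t)+O\big(1+\sqrt\nu\,(t'-t)\big)\qquad(t\le t').\tag{13}$$
Here the upper bound uses (5) and $J\le\lambda$ for all neurons, and the lower bound uses the neurons captured by time $t$. Combining (10) and (13),
$$\frac{\|z_j(t)\|}{\|\theta(t)\|}\le Ce^{-\gamma\min(t,t_j)+C\sqrt\nu\,t}\,\frac{\|z_j(0)\|}\sigma.\tag{14}$$

### B.3 Final Bound

The formula for $T_r$ follows from (13). Let $P_k$ consist of the neurons captured by $U_k$ by time $T_r/2$, let $R$ be the rest, and put $\kappa=\gamma/16$. Recall that $T_r\ge\ln(r/\sigma)$.

For $j\in P_k$, the first term in (12) is at most $e^{-\lambda T_r/16}\le(\sigma/r)^\kappa$. For $j\in R$ and small $\nu_0$, the exponential in (14) is at most $e^{-\gamma T_r/4}\le(\sigma/r)^\kappa$. The last claim follows from the improved form of (9) with $t=t_j=0$, together with (13). ∎

## C Proofs for Section 4.2

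### C.1 Proof of Lemma 4.3

(a) Fewer than $d$ inputs are orthogonal to $v_k^*$, so these inputs are linearly independent. Let $x_i$ be one of them. Choose $w$ in their span with $x_i^\top w=1$ and $w$ orthogonal to the others. Then $w\perp v_k^*$, and for small $t>0$,
$$2\lambda+\frac{s_ky_it}{2n}=s_kG(v_k^*+tw)+s_kG(v_k^*-tw)\le2\lambda\sqrt{1+t^2\|w\|^2}.$$
Letting $t\to0$ gives $s_ky_i=-1$.

(b) Fix the directions $\hat x_i$ and vary the lengths $\ell_i=\|x_i\|\in(0,1)$. The value $G(\hat x_1)$ is a nonzero linear function of $\ell$, so $\lambda>0$ for almost every $\ell$. The function
$$\lambda(\ell)=\max_{s=\pm1,\ \|v\|=1}\ \frac1{2n}\sum_i\ell_i\,sy_i(\hat x_i^\top v)_+$$
is convex, and hence differentiable almost everywhere. Every extremum provides the subgradient $(h_{ki}/(n\ell_i))_i$. At a point of differentiability all the $h_k$ therefore coincide, and Lemma A.2 gives $p=1$. The exceptional set of inputs is semialgebraic, hence measurable, and Fubini's theorem completes the proof.

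(c) Take two inputs with opposite labels and $0<x_1^\top x_2<\min_i\|x_i\|^2$. A regular extremum is parallel to the gradient of $G$. If only $x_i$ is active there, the extremum is $\hat x_i$, which activates both inputs. If both are active, it is parallel to $x_1-x_2$, and so activates only one. Both cases are contradictory. ∎

### C.2 Coupling with a Gradient Flow

**Lemma C.1.** *Assume that all extrema are one-sided, and let $\theta$ be as in Theorem 4.1. Let $[t_1,t_2]\subseteq[0,T_{r_0}]$, $D=1+t_2-t_1$, $\epsilon\ge\sqrt\nu$ and $\epsilon D\le c$. Suppose that a gradient flow $\theta'$ of width $m$ and a set $P\subseteq[m]$ satisfy the following.*

1. *Each $j\in P$ is captured by some $U_k$ by time $t_1$, the vector $z_j'(t_1)$ is a positive multiple of $z_k^*$, and $\|z_j(t_1)-z_j'(t_1)\|\le\epsilon\|z_j(t_1)\|$.*
2. *We have $z_j'(t_1)=0$ for $j\notin P$, and $\|\theta_{[m]\setminus P}\|\le\epsilon\|\theta\|$ on $[t_1,t_2]$.*

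*Then $\|\theta-\theta'\|\le C\epsilon D\|\theta\|$ on $[t_1,t_2]$.*

*Proof.* For $j\in P$, put $E_j=\|\hat v_j-\hat v_j'\|$ and $F_j=|\ln(\|v_j\|/\|v_j'\|)|$. Let
$$Q(t)=\max_{j\in P}\ \sup_{[t_1,t]}(E_j+F_j).$$
Then $Q(t_1)\le C\epsilon$. We argue on the maximal interval on which $Q\le1$.

**Balance and residuals.** Gradient flow conserves $u^2-\|v\|^2$ (Du et al., 2018), so $|u_j'|=\|v_j'\|$. Hence $\|\theta'\|\le4\|\theta\|\le4r_0$. For small $r_0$, inequality (8) applied to $\theta'$ keeps $z_j'$ in $U_k^+$, with $\varrho_j'=1$. We may also assume that $\Gamma(\hat v)\ge\lambda/2$ on $U_k^+$.

By (6), $\frac d{dt}(1-\varrho_j)^2\le-\lambda(1-\varrho_j)^2+\mathcal E$. Lemma A.1(iii) gives $|1-\varrho_j|\le C\epsilon$. Since $z_j=\|v_j\|(s_k\varrho_j,\hat v_j)$, hypothesis 2 and (3) yield
$$\|\theta-\theta'\|\le C(Q+\epsilon)\|\theta\|,\qquad\Delta:=\max_i|\rho_i(\theta)-\rho_i(\theta')|\le C(Q+\epsilon)\|\theta\|^2.\tag{15}$$

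**Coupling directions.** Drop the index $j$. For every $i$,
$$s_ky_i\alpha_ix_i^\top\hat v'\ge s_ky_i(x_i^\top\hat v')_+.$$
If $x_i^\top v_k^*\ne0$, this is an equality by (7). Otherwise $s_ky_i=-1$, and it follows from $\alpha_i\in[0,1]$. Thus $g^\top\hat v'\ge\Gamma_\pi(\hat v')$. In the same way $g'^\top\hat v\ge\Gamma'(\hat v)$, where primes refer to $\theta'$.

With $\omega=\hat v^\top\hat v'$, equation (6) and Lemma A.1(i) give
$$\dot\omega\ge\varrho\big(\Gamma(\hat v')-\omega\Gamma(\hat v)\big)+\big(\Gamma'(\hat v)-\omega\Gamma'(\hat v')\big)+\mathcal E.$$
Replacing $\varrho$ by $1$ and $\Gamma'$ by $\Gamma$ costs $O(E(\epsilon+\Delta))$. The remaining terms add up to $(1-\omega)(\Gamma(\hat v)+\Gamma(\hat v'))\ge\lambda(1-\omega)$. As $E^2=2(1-\omega)$,
$$\frac d{dt}E^2\le-\frac\lambda2E^2+C(\epsilon^2+\Delta^2)+\mathcal E.$$
By Lemma A.1(iii), (11) and (15),
$$E(t)\le C\epsilon+C\|\theta(t)\|^2Q(t).$$

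**Coupling scales.** By (6),
$$\frac d{dt}\ln\frac{\|v\|}{\|v'\|}=\varrho\Gamma(\hat v)-\Gamma'(\hat v')+\mathcal E=O(\epsilon+E+\Delta)+\mathcal E.$$
Integrating and using (11), we get $F(t)\le C\epsilon D+Cr_0^2Q(t)$.

Together these bounds give $Q\le C\epsilon D+Cr_0^2Q$. For small $r_0$ and $c$, it follows that $Q\le C\epsilon D<1$. The maximal interval is therefore all of $[t_1,t_2]$, and (15) finishes the proof. ∎

### C.3 Construction of $\Phi$

The case $a=0$ is trivial. Otherwise, if its initial norm is at most $r_0$, the flow $\theta^{a,S}$ satisfies the hypotheses of Theorem 4.1 after a time shift. It has $\nu=0$, and $V=0$ initially for each nonzero neuron. By (12), (5) and (11), until its norm reaches $r_0$,
$$\hat z_k(t)=z_k^*+O(\|\theta^{a,S}(t)\|^2),\qquad\|z_k(t)\|=a_ke^{\lambda t}\exp\big(O(\|\theta^{a,S}(t)\|^2)\big).\tag{16}$$
For small $r_0$, the norm of $\theta^{a,S}(t)$ is thus within a factor of $2$ of $e^{\lambda t}\|a\|$. Put $a_0=r_0/3$. If $\|a\|\le a_0$, the norm stays below $r_0$ on $[-S,0]$.

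Lemma C.1 with $\epsilon=0$ gives uniqueness. For $S'>S$ with $S$ large, (16) lets us apply the lemma to $\theta^{a,S'}$ and $\theta^{a,S}$ on $[-S,0]$, with $\epsilon=Ce^{-2\lambda S}$. So $\theta^{a,S}(0)$ is Cauchy in $S$, and its limit satisfies
$$\|\theta^{a,S}(0)-\Phi(a)\|\le C(1+S)e^{-2\lambda S}\|a\|.\tag{17}$$
Both vectors have norm at most $2\|a\|$, so (17) holds for all $S\ge0$ after increasing $C$.

### C.4 Final Bound

Put
$$r'=r\max\big((\sigma/r)^{1/2},\nu^{1/4}\big),\qquad t_1=T_{r'},\qquad t_2=T_r,\qquad S=t_2-t_1.$$
By (13), $D=1+S\le C\big(1+\min(\ln(r/\sigma),\ln(1/\nu))\big)$. In particular, $\sqrt\nu D\le C$. Let $\epsilon=C_1((\sigma/r)^{\kappa/2}+\sqrt\nu)$ for a large constant $C_1$. Then
$$\epsilon D\le C\big((\sigma/r)^{\kappa/4}+\sqrt\nu\ln(1/\nu)\big),$$
so it suffices to obtain the error $Cr\epsilon D$. If $\epsilon D$ exceeds a small constant, $a=0$ achieves this. We assume that it does not.

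Take the sets $P_k$ of Theorem 4.1 at scale $r'$, and define
$$a_k=e^{\lambda S}\|\theta_{P_k}(t_1)\|,\qquad c_j=\frac{\|z_j(t_1)\|}{\|\theta_{P_k}(t_1)\|}\quad(j\in P_k),\qquad\theta'(t)=\chi\big(\theta^{a,S}(t-t_2)\big).$$
Hypothesis 1 of Lemma C.1 holds by Theorem 4.1. Hypothesis 2 holds by (14), whose exponential is at most $e^{-\gamma t_1/4+C\sqrt\nu D}\le C(\sigma/r')^\kappa$ on $[t_1,t_2]$. Hence $\|\theta(t_2)-\theta'(t_2)\|\le Cr\epsilon D$, and $\|\theta'\|\le2r$ on $[t_1,t_2]$.

By (16), $\|a\|\le4r\le a_0$. By (13), $e^{-2\lambda S}\le C(r'/r)^2\le C\epsilon$. Now (17) gives $\|\theta'(t_2)-\chi(\Phi(a))\|\le Cr\epsilon D$, which proves Theorem 4.4. ∎

## D Proofs for Section 5

### D.1 Proof of Lemma 5.1

Fix $k$, and write $z^*=z_k^*$ and $\alpha_i^*=\mathbf 1[x_i^\top v_k^*>0]$. By (7) and regularity, every neuron captured by $U_k$ satisfies $\dot z(t)=Mz(\underline t)$ with the same matrix
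$$M=\sum_i\pi_i\,\rho_i(\theta(\underline t))\,\alpha_i^*A_i.$$
Equivalently, $\dot z=\tilde Mz$, where $\tilde M=M(I+(t-\underline t)M)^{-1}=M+O(\eta)$.

The averaged matrix $\bar M=\frac1{2n}\sum_i\alpha_i^*A_i$ has off-diagonal block $\nabla G(v_k^*)=s_k\lambda v_k^*$. So $\bar Mz^*=\lambda z^*$, and $\bar M$ is negative semidefinite on the orthogonal complement of $z^*$.

Let $z,z'$ be captured by $U_k$ by time $t_0$. Put $\tilde z=z/(z^{*\top}z)$, define $\tilde z'$ likewise, and let $\varphi=\tilde z-\tilde z'$. Then $\varphi\perp z^*$ and
$$\dot\varphi=\tilde M\varphi-(z^{*\top}\tilde M\tilde z)\,\varphi-(z^{*\top}\tilde M\varphi)\,\tilde z'.$$
Thus $\|\dot\varphi\|\le C\|\varphi\|$. Either $\varphi$ vanishes identically, or it never vanishes and $\hat\varphi$ is $C$-Lipschitz. In the second case, we use Lemma A.1(i) with $z^{*\top}\bar M\tilde z=\lambda$ and $z^{*\top}\bar M\varphi=0$ to get
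$$\frac d{dt}\ln\|\varphi\|=\hat\varphi^\top\bar M\hat\varphi-\lambda+O(\|\theta\|^2)+\mathcal E.$$
In both cases, $\|\varphi(t)\|\le Ce^{-\lambda(t-t_0)/2}$. Taking $t_0=T_r/2$ proves the lemma. ∎

### D.2 Reduction to One Neuron per Cluster

In the notation above, $\frac d{dt}\ln(z^{*\top}z/z^{*\top}z')=z^{*\top}\tilde M\varphi$, whose integral is bounded by a constant. So the ratio $\|z\|/\|z'\|$ changes by at most a constant factor after $t_0$.

For each $k$, pick a neuron $j_k$ that starts in $U_k$, and let
$$X_k(t)=\ln\frac{z_k^{*\top}z_{j_k}(t)}{z_k^{*\top}z_{j_k}(0)}.$$
For $j\in P_k$, the bounds (10) and (9) give
$$\frac{\|z_j(t_j)\|}{\|z_j(0)\|}\le Ce^{(\lambda-\gamma+\epsilon_0)t_j}\le Ce^{X_k(t_j)}.$$
By the ratio bound, $\|z_j(T_r)\|\le Ce^{X_k(T_r)}\|z_j(0)\|$. For neurons that start in $U_k$, the reverse inequality also holds, with a constant $c$. Since $\mu_k\ge\mu$, the norm $\|\theta_{P_k}(T_r)\|$ is comparable to $\sigma e^{X_k(T_r)}$. Therefore
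$$\tfrac12\ln(w_k/w_l)=X_k(T_r)-X_l(T_r)+O(1),\qquad\sum_kw_k=1-O\big((\sigma/r)^{2\kappa}\big).\tag{18}$$

### D.3 Fluctuations over a Window

Assume the setting of Theorem 5.2. By Lemma 3.1, $\zeta\le\bar\zeta:=C\sqrt{\beta\ln\Lambda}$ with probability at least $1-1/\Lambda$. Since $\bar\nu:=\eta+\bar\zeta\to0$, Theorem 4.1 applies with probability tending to one. Define
$$\Sigma_{kl}=\frac1n\sum_i(h_{ki}-\lambda)(h_{li}-\lambda).$$

**Lemma D.1.** *Let $r'\in[\sigma,r]$ be deterministic with $r/r'\to\infty$. Put $K=\lceil\ln(r/r')/(\lambda\eta)\rceil$ and $\tau=\eta^2K/b$. There are independent random vectors $Y,Z\in\mathbb R^p$ such that $Z$ converges in law to $\mathcal N(0,\Sigma)$ and, with probability tending to one,*
$$\tfrac12\ln\frac{w_k}{w_l}=Y_k-Y_l+\sqrt\tau\,(Z_k-Z_l)-\frac\tau2(\Sigma_{kk}-\Sigma_{ll})+O(1)+o_P(\sqrt\tau+\tau).$$
*The term $O(1)$ is bounded by a constant independent of $r'$. If $r'=\sigma$, then $Y=0$.*

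*Proof.* **Stopping times.** Let $\mathcal F_q$ be generated by the batches used before time $q\eta$. Let $N$ be the first $q$ such that either $T_r\le q\eta$, or the value of $\zeta$ computed on $[0,q\eta]$ exceeds $\bar\zeta$. Put $N_0=\min(N,\lceil T_{r'}/\eta\rceil)$. Both are stopping times.

For $q<N$, the estimates of Appendix B hold on $[0,q\eta]$ with $\bar\nu$ in place of $\nu$. To see this, continue the run with full batches, which does not increase $\zeta$. In particular, $N\le H/\eta$. With probability tending to one, $N=\lceil T_r/\eta\rceil$. By (13), $(N-N_0)/K\to1$ in probability.

**One step.** For $q<N$, let $\tilde z$ be neuron $j_k$ at time $q\eta$, normalized as in D.1. Define
$$\xi_{kq}=\sum_i\Big(\pi_i(q\eta)-\frac1n\Big)\frac{\alpha_i^*}2\,z_k^{*\top}A_i\tilde z,\qquad\xi^*_{kq}=\sum_i\Big(\pi_i(q\eta)-\frac1n\Big)h_{ki}.$$
The second quantity is defined for all $q$. Both are bounded and centered given $\mathcal F_q$. Since $z_k^{*\top}M\tilde z=\lambda+\xi_{kq}+O(\|\theta(q\eta)\|^2)$, the increment of $X_k$ in step $q$ equals
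$$\ln(1+\eta\lambda)+\frac{\eta\,\xi_{kq}}{1+\eta\lambda}-\frac{\eta^2\xi_{kq}^2}2\,(1+O(\eta))+O\big(\eta\|\theta(q\eta)\|^2\big).\tag{19}$$
The first term does not depend on $k$. By (11), the last terms sum to $O(1)$ over $q<N$.

**Replacing $\xi$ by $\xi^*$.** We have $\frac12\alpha_i^*z_k^{*\top}A_iz_k^*=h_{ki}$. So (12) gives
$$\mathbb E\big[(\xi_{kq}-\xi_{kq}^*)^2\mid\mathcal F_q\big]\le\frac Cb\big(e^{-\lambda q\eta/4}+\|\theta(q\eta)\|^4+\bar\nu\big).$$
Sum over $N_0\le q<\min(N,N_0+2K)$. The total is at most $C(1/\eta+K\bar\nu)/b$, which is $o(K/b)$ because $K\eta\to\infty$. With probability tending to one, this range is all of $N_0\le q<N$. Orthogonality of martingale differences and Markov's inequality then give, for sums over that range,
$$\eta\sum(\xi_{kq}-\xi_{kq}^*)=o_P(\sqrt\tau),\qquad\eta^2\sum(\xi_{kq}-\xi_{kq}^*)^2=o_P(\tau).$$

**The independent sums.** The batches from step $N_0$ on are independent of $\mathcal F_{N_0}$ and keep their law. Put
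$$Y_k=X_k(N_0\eta),\qquad Z_k=\sqrt{b/K}\sum_{q=N_0}^{N_0+K-1}\xi_{kq}^*.$$
Then $Z$ is independent of $Y$. It is a normalized sum of $Kb$ independent copies of one bounded centered vector with covariance $\Sigma$, so the central limit theorem applies.

Since $(N-N_0)/K\to1$ in probability, Kolmogorov's maximal inequality gives
$$\eta\sum_{q=N_0}^{N-1}\xi_{kq}^*=\sqrt\tau Z_k+o_P(\sqrt\tau).$$
The variables $b(\xi_{kq}^*)^2$ are nonnegative, with mean $\Sigma_{kk}$ and variance at most $C$. Chebyshev's inequality and the monotonicity of their partial sums give
$$\eta^2\sum_{q=N_0}^{N-1}(\xi_{kq}^*)^2=\tau\Sigma_{kk}+o_P(\tau).$$
By the previous step and the Cauchy–Schwarz inequality, both relations hold with $\xi$ in place of $\xi^*$.

Finally, sum (19) over $N_0\le q<N$. When $N=\lceil T_r/\eta\rceil$, we have $X_k(T_r)=X_k(N\eta)+O(\eta)$, and (18) gives the claim. ∎

### D.4 Proof of Theorem 5.2

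(a) Apply Lemma D.1 with $r'=\sigma$. Then $Y=0$ and $\tau\sim\beta\Lambda/\lambda$ is bounded. So every $\ln(w_k/w_l)$ is bounded in probability. Since $\sum_kw_k\to1$, the claim follows.

(b) The same choice of $r'$ now gives $\tau\to\infty$ and
$$\ln(w_k/w_l)=-\tau(\Sigma_{kk}-\Sigma_{ll})+o_P(\tau).$$
Hence $w_k\to0$ in probability unless $k$ minimizes $\Sigma_{kk}=\frac1{4n}\sum_i(x_i^\top v_k^*)_+^2-\lambda^2$.

It remains to exclude ties. Fix $\tau_0>0$ and take $r'=re^{-\lambda\tau_0/\beta}$. Because $\beta\Lambda\to\infty$, we have $r'\ge\sigma$ eventually. Because $\beta\to0$, we have $r/r'\to\infty$. Also $\tau\to\tau_0$.

For $k\ne l$, the variable $Z_k-Z_l$ converges in law to a Gaussian of variance $\|h_k-h_l\|^2/n$, which is positive by Lemma A.2. The limit is continuous, so the distribution functions converge uniformly. Conditioning on $Y$ in Lemma D.1, we obtain for every $B>0$
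$$\limsup_{\sigma\to0}\ \Pr\big(|\ln(w_k/w_l)|\le B\big)\le\frac{C(B+1)}{\sqrt{\tau_0}}.$$
The left side does not depend on $\tau_0$, so it is zero. Thus $|\ln(w_k/w_l)|\to\infty$ in probability for all $k\ne l$. Together with $\sum_kw_k\to1$, this gives $\max_kw_k\to1$. ∎

### D.5 Proof of Proposition 5.3

Let each of the inputs $(1,0)$ and $(0,1)$ occur three times, with labels $+1,+1,-1$. Then $G(v)=\frac1{12}((v^1)_++(v^2)_+)$. Its only extremum is $v^*=(1,1)/\sqrt2$, which is regular.

A nonpositive coordinate of $v_j$ never changes again, and it forces $v_j^\top v^*\le\|v_j\|/\sqrt2$. We show that every neuron acquires such a coordinate by time $\Lambda/2$. Until that time, $\|\theta\|\le1$ by (2), so $\rho_i\ge1/4$.

Divide the steps into blocks of $\lceil8/\eta\rceil+\lceil4/\eta\rceil\le13/\eta$ steps. Consider a neuron with both coordinates positive at the start of a block, say $v^1\ge v^2=a>0$. Let $y$ be the sign of $u$, with $y=1$ if $u=0$. Suppose that the batches of the block are as follows.

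- The first $\lceil8/\eta\rceil$ batches contain only the sample $((1,0),y)$. Each raises $yu$ by at least $\eta a/4$, does not decrease $v^1$, and leaves $v^2$ unchanged. Afterwards $yu\ge2a$.
- The other $\lceil4/\eta\rceil$ batches contain only the sample $((0,1),-y)$. While $v^2>0$, each multiplies $yu-v^2$ by $1+\eta\rho_i$, so $yu\ge a$. Each therefore lowers $v^2$ by at least $\eta a/4$.

At the end of such a block, $v^2\le0$. Given the past, this sequence of batches has probability at least $6^{-13/\beta}\ge\Lambda^{-1/2}$, because $\beta\ln\Lambda\ge50$.

Since $\beta\le1/2$, we have $\Lambda\ge e^{100}$. So at least $\lfloor\Lambda/26\rfloor\ge\Lambda/30$ blocks end by time $\Lambda/2$. A given neuron keeps both coordinates positive through all of them with probability at most $e^{-\sqrt\Lambda/30}$. A union bound over the $m$ neurons completes the proof. ∎
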